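# Half of the Data Is Enough: An Optimal Subsampling Approach for Posterior Sampling in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling methods try to sample a posterior without looking at all $n$ observations. We determine how many observations must be read, constant included, for smooth log-concave regression models of dimension $d\le n^{1-\gamma}$, for any fixed $\gamma>0$. The optimal fraction is $\lambda/(1+\lambda)$, where $\lambda$ is the largest eigenvalue of the score covariance relative to the expected Hessian. For a well-specified model it is one half. Our sampler needs no preprocessing, and its total variation error is below any prescribed power of $1/n$, far outside the range where the Laplace approximation is accurate. No algorithm reads asymptotically less. For tempered posteriors we obtain a sharp sublinear count with no factor of $d$. Finally, when $d$ is proportional to $n$, logistic regression requires almost the whole dataset.

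## 1 Introduction

Let $\mathcal X=\{x_1,\dots,x_n\}$ be independent observations $x_i=(a_i,y_i)$ with common law $P$ and covariates $a_i\in\mathbb R^d$. We wish to sample from

$$
\pi(\theta)\propto\exp\Big(-\frac\tau2|\theta|^2+\frac\beta n\sum_{i=1}^n\ell(x_i,\theta)\Big),\qquad \ell(x,\theta)=\phi(y,a^T\theta). \tag{1}
$$

This is the usual posterior when $\beta=n$, and a tempered posterior when $\beta<n$.

Bardenet, Doucet and Holmes [3] and Korattikara, Chen and Welling [12] proposed to take Metropolis-Hastings decisions from a subsample. The heuristic of [3, Section 3.2.2] predicts that a constant fraction of the data is then needed at equilibrium, with a constant depending on the data. It leaves open what an optimal algorithm needs. Must a sampler with a total variation guarantee eventually read everything? If not, how much can it skip, and does the saving survive in high dimension?

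To make this precise, call *sampler* any randomized algorithm that reads observations one at a time, possibly adaptively, and returns $\tilde\theta\in\mathbb R^d$. Its cost is the number $T$ of distinct observations read, including any used for initialization or control variates. Computation on data already read is free. Its error is

$$
\delta=\mathbb E\,\big\|\operatorname{Law}(\tilde\theta\mid\mathcal X)-\pi\big\|_{\rm TV}.
$$

The conditioning is on the whole dataset, unread observations included.

Fix $\phi$ and constants $\gamma,\kappa>0$. We let $P,d,\beta,\tau$ vary with $n$, subject to the following assumptions.

- **(A1)** $\phi(y,\cdot)$ is smooth and concave. For each $j\ge1$, its $j$-th derivative is bounded by a constant $C_j$.
- **(A2)** $\mathbb E\exp((e^Ta)^2/\kappa^2)\le2$ for every unit vector $e$.
- **(A3)** There is a $\theta^*$ with $|\theta^*|\le\kappa$ and $\mathbb E\nabla\ell(x,\theta^*)=0$. The matrices $H=-\mathbb E\nabla^2\ell(x,\theta^*)$ and $J=\operatorname{Cov}\nabla\ell(x,\theta^*)$ satisfy $H\succeq I/\kappa$ and $\|J\|\ge1/\kappa$.
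- **(A4)** $1\le\tau\le d$ and $n^\gamma d\le\beta\le n$.

The model may be misspecified. Define

$$
\lambda=\lambda_{\max}(H^{-1}J),\qquad m^*=\Big(\frac1n+\frac1{\lambda\beta}\Big)^{-1}. \tag{2}
$$

The assumptions keep $\lambda$ bounded away from $0$ and $\infty$, so $m^*\asymp\beta$.

**Theorem 1.1.** *Assume (A1)–(A4) and let $n\to\infty$.*

*(i) For every fixed $K\geq 1$ there is a sampler, which does not know $P$, with $\delta\le n^{-K}$ and $\mathbb ET\le(1+O(1/\log n))\,m^*$.*

*(ii) Every sampler with $\delta=o((\beta/n)^3)$ has $\mathbb ET\ge(1-o(1))\,m^*$, even if it knows $P$.*

For the usual posterior, (ii) applies as soon as $\delta\to0$. If the model is also well specified, then $J=H$ and $m^*=n/2$.

In fixed dimension, (2) follows the classical logic of half-sampling [9], and we claim no novelty for that case. An estimator computed from $m$ of the $n$ points fluctuates around the full-data estimator with covariance $(1/m-1/n)H^{-1}JH^{-1}$. This can be padded up to the posterior covariance $H^{-1}/\beta$ exactly when $m\ge m^*$. That argument needs both the estimator and the posterior to be nearly Gaussian in total variation. However, the Laplace approximation requires $d^2\ll n$ in general, as logistic regression with Gaussian design already illustrates [11]. Theorem 1.1 holds at $d=n^{0.99}$, and our sampler reproduces the non-Gaussian features of $\pi$ to any polynomial accuracy.

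Methods that precompute control variates [4, 8, 16] read the whole dataset, as does the finite-sum sampler of [7]. The high-accuracy stochastic-gradient sampler of [7] does not. Its bound, however, contains the squared norm of the gradient noise divided by the strong convexity constant. For (1) this is typically of order $\beta d$, even granting strong convexity of order $\beta$. Theorem 1.1 removes the factor $d$ from the number of observations, although unlike [7] it does not bound the number of gradient evaluations. The lower bounds of [10, 20] concern classes of Markov chains and identify orders of magnitude. Ours covers all algorithms and has the sharp constant.

Section 2 constructs the sampler and Section 3 proves Theorem 1.1. Section 4 gives examples and shows that the saving disappears when $d\asymp n$.

## 2 A Langevin algorithm with subsampled likelihoods

The sampler simulates a full-data Langevin chain. Its main subsample provides a single Gaussian observation of the gradient at a pilot estimate. We show that everything else can be obtained from $O(\beta/\log n)$ further observations.

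### 2.1 Conventions and pilot estimate

Put $L=\log n$, $\eta=\beta/n$ and $p=\eta/L$, and take $n$ large. Constants $c,C$ depend only on $\gamma,\kappa,K$ and the $C_j$. We use the following terms.

- A quantity is *small* if its absolute value is at most $n^{-c}$ for some constant $c>0$. Multiplying by a fixed power of $L$ preserves smallness.
- A quantity is *negligible* if it is $O(n^{-c})$ for every $c$.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

We write $\simeq$ for equality in law up to a negligible total variation error. The letter $\xi$ denotes standard Gaussian variables.

An observation $X\sim\mathcal N(\mu,\sigma^2I)$ can be *split* into $N$ independent $\mathcal N(\mu,N\sigma^2I)$ observations, namely $X+\sqrt N\sigma(\xi_t-\bar\xi)$ for $t\le N$.

We use the matrix Bernstein inequality [17] in the following form. If $X_i$ are independent symmetric $d\times d$ matrices such that $\max_i\|X_i\|$ and $\|\sum_i\mathbb EX_i^2\|$ are small, then $\|\sum_i(X_i-\mathbb EX_i)\|$ is small w.o.p.

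**Lemma 2.1.** *Let $S$ be a set of $m\ge\beta/(2L)$ indices chosen independently of $\mathcal X$, let $P_S$ denote averaging over $S$, and let $\rho=n^{-\gamma/5}$. Then w.o.p.*

$$
\max_{i\le n}|a_i|\le L\sqrt d,\qquad \|P_S\,aa^T\|\le C,\qquad |P_S\nabla\ell(\theta^*)|\le L\sqrt{d/m},
$$

*and the following are small, uniformly in $|\Delta|\le\rho$:*

$$
\|P_S(1\wedge|a^T\Delta|)aa^T\|,\quad \|P_S\nabla^2\ell(\theta^*+\Delta)+H\|,\quad\|P_S(\nabla\ell\,\nabla\ell^T)(\theta^*+\Delta)-J\|. \tag{3}
$$

*Proof.* By (A2), Markov's inequality and a $1/2$-net of the sphere, a fixed index set $S'$ satisfies $\|\sum_{S'}a_ia_i^T\|\le C(|S'|+d+t)$ with probability at least $1-e^{-t}$. This gives the first two bounds. Nets and the scalar Hoeffding and Bernstein inequalities [19, Chapters 2 and 4] give the third, and bound the last two quantities in (3) by $L\sqrt{d/m}$ when $\Delta=0$.

By a union bound, w.o.p. every $S'\subset S$ with $|S'|\le\sqrt\rho\,m$ satisfies

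$$
\frac1m\Big\|\sum_{S'}a_ia_i^T\Big\|\le C\Big(L\sqrt\rho+\frac{d+L^2}m\Big),
$$

which is small. If $|\Delta|\le\rho$, at most $C\rho m$ indices in $S$ have $|a_i^T\Delta|>\sqrt\rho$. The others contribute at most $C\sqrt\rho$ to the first quantity in (3), which is therefore small. Finally, moving from $\theta^*$ to $\theta^*+\Delta$ changes $\phi''$ and $(\phi')^2$ by at most $C(1\wedge|a^T\Delta|)$. □

The sampler first reads $\lceil\beta/L\rceil$ observations and maximizes their log likelihood. By Lemma 2.1 and concavity, w.o.p. there is a unique maximizer $\theta_0$, and $|\theta_0-\theta^*|\le L^2\sqrt{d/\beta}$. The pilot versions $H_0,J_0,\lambda_0$ of $H,J,\lambda$, evaluated at $\theta_0$, have small errors.

Change variables to $\theta=\theta_0+(\beta H_0)^{-1/2}\vartheta$, and put

$$
v_i=(\beta H_0)^{-1/2}a_i,\qquad \phi_i(s)=\phi(y_i,a_i^T\theta_0+s),\qquad \Pi=\tau(\beta H_0)^{-1}.
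$$

Then $\nabla\log\pi(\vartheta)=b-\vartheta+r(\vartheta)$, where

$$
b=b_0+\eta\sum_i\phi_i'(0)v_i,\qquad r(\vartheta)=(I-\Pi)\vartheta+\eta\sum_i\big[\phi_i'(v_i^T\vartheta)-\phi_i'(0)\big]v_i, \tag{4}
$$

and $b_0=-\tau(\beta H_0)^{-1/2}\theta_0$ is known.

Let $R=n^{\gamma/4}\sqrt d$. Fix a smooth convex radial function $\chi$ that vanishes on $|\vartheta|\le R/2$, has Hessian $I$ on $|\vartheta|\ge R$, and has Hessian at most $CI$ everywhere. Let $\pi^\circ\propto\pi e^{-\chi}$.

**Lemma 2.2.** *Outside a set of datasets of negligible probability, the following statements hold. They also hold if $(\theta_0,H_0)$ is replaced by $(\theta^*,H)$.*

*(a) $\|\eta\sum_iv_iv_i^T\|\le C$ and $|b|\le CL^2\sqrt d$. Both $\max_i|v_i|$ and $\|\eta\sum_i\phi_i'(0)^2v_iv_i^T\|-\lambda$ are small.*

*(b) $\|\nabla r(\vartheta)\|$ and $\|\eta\sum_i(1\wedge|v_i^T\vartheta|)v_iv_i^T\|$ are small, uniformly in $|\vartheta|\le R$.*

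*(c) Let $S$ contain each index independently with probability $p$. Then w.o.p. $\|\sum_Sv_iv_i^T\|\le C$, and $\sup_{|\vartheta|\le R}\|\sum_S(1\wedge|v_i^T\vartheta|)v_iv_i^T\|$ is small.*

*(d) $I/2\preceq-\nabla^2\log\pi^\circ\preceq CI$. Both $\pi$ and $\pi^\circ$ give negligible mass to $\{|\vartheta|>R/2\}$, so $\pi^\circ\simeq\pi$.*

*Proof.* We have $\eta/\beta=1/n$, $R/\sqrt\beta\le n^{-\gamma/4}$ and $\|\Pi\|\le Cd/\beta$. Hence (a) and (b) follow from Lemma 2.1 applied to the full sample. For the bound on $b$, note that $|\nabla\log\pi|\le CL\sqrt d$ at the point corresponding to $\theta^*$, and that this gradient is $C$-Lipschitz.

In (c), $|S|\asymp\beta/L$ w.o.p., so Lemma 2.1 gives the claim w.o.p. over $(\mathcal X,S)$. Markov's inequality gives it conditionally on $\mathcal X$.

The Hessian bounds in (d) follow from (a), (b) and concavity. Let $V=\log\pi(0)-\log\pi$. On the sphere $|\vartheta|=R/2$ we have $V\ge R^2/16-|b|R/2\ge R^2/20$. By convexity, $V\ge R|\vartheta|/10$ outside that sphere. The integral of $e^{-V}$ there is at most $e^{-R^2/40+CLd}$, whereas its integral over the unit ball is at least $e^{-CL^2d}$. The same bounds hold for $V+\chi$, and $R^2=n^{\gamma/2}d$. □

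We call such datasets *good*. Until the end of Section 3.1 we fix a good dataset, and probabilities refer to the randomness of the sampler.

### 2.2 Gaussian observation of a sum

Stochastic-gradient samplers often compensate for subsampling noise by injecting less Gaussian noise [1]. This matches two moments. We add a rare correction that matches the entire law.

**Lemma 2.3.** *Let $f\in[1/n,1]$ and $\bar s=L^{10}/f^2$. There is a random pair $(w,s)$ with $|w|\le2L^6/f$ and $0\le s\le\bar s$ such that*

$$
\mathbb P\big((w,s)\ne0\big)\le f\Big(1+\frac1L\Big),\qquad \mathbb Es\le\frac{1-f+1/L}f,\qquad w+\sqrt{\bar s-s}\,\xi\simeq\mathcal N(1,\bar s),
$$

*where $\xi$ is independent of $(w,s)$. Moreover, $\mathbb Ew-1$ is negligible.*

*Proof.* Consider first the pair equal to $(1/f,(1-f)/f^2)$ with probability $f$, and to $(0,0)$ otherwise. Let $\nu$ be the resulting law of $w+\sqrt{\bar s-s}\,\xi$. After subtracting $1$ and dividing by $\sqrt{\bar s}$, this law becomes

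$$
(1-f)\,\mathcal N(-f\epsilon,1)+f\,\mathcal N\big((1-f)\epsilon,\,1-(1-f)\epsilon^2\big),\qquad\epsilon=L^{-5}.
$$

For $|z|\le L$ and $|\mu|,\sigma\le\epsilon$, the density of $\mathcal N(\mu,1-\sigma^2)$ relative to $\mathcal N(0,1)$ is

$$
1+\mu z+\tfrac12(\mu^2-\sigma^2)(z^2-1)+O\big((|\mu|+\sigma)^3L^3\big).
$$

The terms in $z$ and $z^2-1$ cancel in the mixture, leaving $1+O(fL^{-12})$.

Put $f'=fL^{-11}$. The measure $\mathcal N(1,\bar s)-(1-f')\nu$ is therefore nonnegative on the interval $|w-1|\le L\sqrt{\bar s}$. Its mass there is $f'$, up to a negligible error. With probability $1-f'$, use the pair above. Otherwise set $s=\bar s$ and draw $w$ from this restricted measure, normalized.

The stated bounds follow from $f'\bar s=1/(Lf)$. The claim on $\mathbb Ew$ holds because $\nu$ has mean $1$ and only negligible Gaussian tails were removed. □

We call independent copies $(w_i,s_i)_{i\le n}$ of this pair *weights of rate $f$*.

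**Lemma 2.4.** *Let $u_1,\dots,u_n\in\mathbb R^d$ be such that $\max_i|u_i|/f$ is small and*

$$
\frac{1-f+1/L}f\,\Big\|\sum_iu_iu_i^T\Big\|\le1-\frac1L. \tag{5}
$$

*For weights of rate $f$, and with $(\cdot)_+$ denoting the positive part of a matrix,*

$$
\sum_iw_iu_i+\Big(I-\sum_is_iu_iu_i^T\Big)_+^{1/2}\xi\ \simeq\ \mathcal N\Big(\sum_iu_i,\,I\Big). \tag{6}
$$

*Proof.* We use Lindeberg replacement. Let $X_j$ be the left side of (6) with $(w_i,s_i)$ replaced by $(1,0)$ for $i>j$. By (5) and the matrix Bernstein inequality, w.o.p.

$$
\Gamma_j=I-\sum_{i<j}s_iu_iu_i^T-\bar s\,u_ju_j^T\succeq0.
$$

Condition on values of the first $j-1$ weights for which this holds. Up to a common shift, $X_{j-1}$ and $X_j$ are then distributed as $\mathcal N(0,\Gamma_j)$ plus an independent random multiple of $u_j$. The multiplier is $\mathcal N(1,\bar s)$ for $X_{j-1}$, and $w_j+\sqrt{\bar s-s_j}\,\xi$ for $X_j$. Lemma 2.3 gives $X_{j-1}\simeq X_j$, uniformly in $j$. Summing the $n$ errors proves (6). □

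The left side of (6) involves only the indices with nonzero weights.

### 2.3 Removing noise from the argument of a polynomial

We next turn a Gaussian observation of an unknown vector $u$ into a Gaussian observation of a nonlinear function of $u$.

For a tensor $U$ of order at least two, let $\|U\|_{\rm sp}$ be the largest operator norm of a matrix obtained by dividing its slots into two nonempty groups. Such split norms, and the idea of absorbing the noise in an argument recursively, are central to the subpolynomial-query sampler of [15]. We give a direct construction for polynomials. All tensors below have bounded order and dimensions at most $n^C$.

**Lemma 2.5.**

*(a) Contracting one slot of $U$ with one slot of $U'$ gives a tensor of split norm at most $\|U\|_{\rm sp}\|U'\|_{\rm sp}$.*

*(b) Let $B$ be a standard Brownian motion and $(U_t)_{t\le1}$ a continuous adapted tensor process with $\sup_t\|U_t\|_{\rm sp}\le\epsilon$ w.o.p. Let $X_t=\int_0^tU_s\,dB_s$, with one slot contracted. Then w.o.p. $\sup_t\|X_t\|_{\rm sp}\le L\epsilon$ if $X_t$ has order at least two, and $|X_1|\le L\epsilon\sqrt D$ if $X_t\in\mathbb R^D$.*

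*(c) Suppose $\|\sum_Sv_iv_i^T\|\le C$, the $e_i$ are orthonormal, and $l\ge1$. Then*

$$
\Big\|\sum_Sc_i\,e_i\otimes v_i^{\otimes l}\Big\|_{\rm sp}\le C\max_i|c_i|\,\max_i|v_i|^{l-1}.
$$

*Proof.* (a) Divide the remaining slots into inputs and outputs, both nonempty. Each tensor retains a slot, so after exchanging $U$ and $U'$ if necessary, $U$ has an input and $U'$ has an output. Regard the contracted slot as an output of $U$ and an input of $U'$. The resulting matrix is a product of a flattening of $U$ and a flattening of $U'$, each tensored with an identity.

(b) By stopping, assume that the bound on $U_t$ always holds. A flattening of $X_t$ has the form $\sum_k\int U_s^{(k)}dB_s^k$. Both $\|\sum_kU_s^{(k)}U_s^{(k)T}\|$ and $\|\sum_kU_s^{(k)T}U_s^{(k)}\|$ are squared norms of flattenings of $U_s$, so they are at most $\epsilon^2$.

Let $Y_t$ be the symmetric dilation of this flattening. For symmetric $Y,Z$ we have $\partial_s^2\operatorname{tr}e^{Y+sZ}|_{s=0}\le\operatorname{tr}(e^YZ^2)$. By Itô's formula, $e^{-\mu^2\epsilon^2t/2}\operatorname{tr}e^{\mu Y_t}$ is therefore a nonnegative supermartingale. Taking $\mu=L/\epsilon$ bounds the failure probability by $n^Ce^{-L^2/2}$. In the vector case, apply the scalar bound to each coordinate.

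(c) Up to transposition, a flattening is $X\operatorname{diag}(c)Y^T$. Here $X$ has orthogonal columns $e_i\otimes v_i^{\otimes(l-j)}$ and $Y$ has columns $v_i^{\otimes j}$, for some $j\ge1$. The matrix $Y^TY$ is the $j$-th entrywise power of the Gram matrix of $(v_i)_{i\in S}$. By Schur's inequality, its norm is at most $C\max_i|v_i|^{2(j-1)}$. □

For a polynomial map $F:\mathbb R^d\to\mathbb R^D$, put $[F]_u=\max_{j\ge1}\|\nabla^jF(u)\|_{\rm sp}$, counting the output as a slot.

**Lemma 2.6.** *Fix $c>0$, a bound on the degree, and two powers $\sigma,\sigma'$ of $L$. There is a procedure which, given $F$ and one observation from $\mathcal N(u,\sigma^2I)$, returns a vector within total variation $O(n^{-K-1})$ of $\mathcal N(F(u),\sigma'^2I)$ whenever $[F]_u\le n^{-c}$.*

*Proof.* We describe one round, which uses an observation $\tilde u\sim\mathcal N(u,I)$ and essentially squares a small bound $\epsilon\geq[F]_u$.

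Simulate an independent Brownian bridge $B^0$. Then $B_t=t(\tilde u-u)+B_t^0$ is a standard Brownian motion. Let $F_t=e^{-t\Delta/2}F$, where $\Delta$ is the Laplacian; this is a finite sum. Itô's formula gives

$$
\nabla^jF_t(u+B_t)=\nabla^jF(u)+\int_0^t\nabla^{j+1}F_s(u+B_s)\,dB_s,\qquad j\ge0. \tag{7}
$$

Downward induction on $j$ and Lemma 2.5(b) show that w.o.p. these tensors have split norm at most $L^C\epsilon$, for all $j\ge1$ and $t\le1$.

Define the known matrix-valued polynomial

$$
M_t(z)=\nabla F_t\big((1-t)z+t\tilde u+B_t^0\big).
$$

Then $M_t:=M_t(u)=\nabla F_t(u+B_t)$. Simulate an independent Brownian motion $W$ in $\mathbb R^D$, and put

$$
\xi=\int_0^1M_t\,dB_t+\int_0^1(I-M_tM_t^T)^{1/2}\,dW_t.
$$

In this definition only, replace $M_t$ by $0$ whenever $\|M_t\|>1/2$, which w.o.p. never happens. By Lévy's characterization, $\xi$ is exactly standard Gaussian.

Let $q$ be a Taylor polynomial of $\sqrt{1-x}-1$ at $0$, of large constant degree. The procedure can compute the vector $Y=F_1(\tilde u)+W_1$ and the polynomial

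$$
F^+(z)=\int_0^1q\big(M_t(z)M_t(z)^T\big)\,dW_t.
$$

By (7) with $j=0$, the vector $Y+F^+(u)-F(u)-\xi$ consists only of the error from truncating the square root. Lemma 2.5(b) gives, w.o.p.,

$$
|Y+F^+(u)-F(u)-\xi|\le n^{-K-1}. \tag{8}
$$

Since $q(0)=0$, Leibniz's rule and Lemma 2.5(a) bound the split norms of $q(M_tM_t^T)$ and of all its $z$-derivatives at $u$ by $L^C\epsilon^2$. Thus, w.o.p.,

$$
[F^+]_u\le L^C\epsilon^2\le\epsilon^{3/2},\qquad |F^+(u)|\le\sqrt D\,\epsilon^{3/2}.
$$

Now repeat the round with $F^+$ and a fresh observation of $u$. After a constant number $k$ of rounds, the last polynomial has norm at most $n^{-K-1}$ at $u$. All degrees remain bounded. Summing (8) gives, w.o.p.,

$$
\sum_{j\le k}Y_j=F(u)+\sum_{j\le k}\xi_j+O(n^{-K-1}).
$$

Each $\xi_j$ is standard Gaussian conditionally on the earlier rounds. Adding one more independent standard Gaussian gives a law within $O(n^{-K-1})$ of $\mathcal N(F(u),(k+1)I)$.

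Finally, obtain the $k$ observations by splitting, and rescale the argument and the value of $F$. This changes $[F]_u$ by at most a power of $L$. □

### 2.4 Answering adaptive queries from one subsample

The chain makes polynomially many gradient queries, so it cannot afford a fresh subsample for each.

Let $\zeta_1,\dots,\zeta_n$ be vectors of constant dimension and small norm. Consider $N$ successive queries, the $t$-th of which is answered by

$$
\sum_{i=1}^nQ_{t,i}\,\zeta_i+\sqrt N\,\xi_t. \tag{9}
$$

Each matrix $Q_{t,i}$ is a known function of $x_i$ and of the earlier answers. Let $S$ contain each index independently with probability $p$.

**Lemma 2.7.** *Suppose that w.o.p.*

$$
p^{-2}\Big\|\sum_{i\in S\cup\{j\}}Q_{t,i}Q_{t,i}^T\Big\|\le1\quad\text{for all }j,\ t\text{ and all possible earlier answers.} \tag{10}
$$

*Given $(x_i)_{i\in S}$ and independent $\tilde\zeta_i\sim\mathcal N(\zeta_i,L^{-6}I)$ for $i\in S$, one can simulate the whole sequence (9) with negligible error.*

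*Proof.* We use a nearly positive signed kernel, as in the reductions between statistical models of [6, 13]. For $i\in S$, consider

$$
\nu_i=\frac1p\Big[\mathcal N\big(\tilde\zeta_i,(p^{-2}-L^{-6})I\big)-(1-p)\,\mathcal N(0,p^{-2}I)\Big].
$$

W.o.p. $|\tilde\zeta_i|\le2L^{-2}$. The log ratio of the two Gaussian densities is then $O(p/L)$ on the ball of radius $L/p$, so $\nu_i$ is nonnegative on that ball. Its negative part is thus negligible. Draw $\hat\zeta_i$ from its normalized positive part. Averaging over $\tilde\zeta_i$,

$$
(1-p)\,\mathcal N(0,p^{-2}I)+p\operatorname{Law}(\hat\zeta_i)\simeq\mathcal N(\zeta_i,p^{-2}I). \tag{11}
$$

Apply the splitting formula with $\sigma=1/p$ to $\hat\zeta_i$, obtaining $(\hat\zeta_{t,i})_{t\le N}$. Let $S_j=S\cap\{1,\dots,j\}$. In experiment $j$, answer query $t$ with

$$
\sum_{i>j}Q_{t,i}\zeta_i+\sum_{i\in S_j}Q_{t,i}\hat\zeta_{t,i}+\sqrt N\Big(I-p^{-2}\sum_{i\in S_j}Q_{t,i}Q_{t,i}^T\Big)_+^{1/2}\xi_t.
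$$

Experiment $0$ is (9), and experiment $n$ can be run by the sampler.

Condition on a value of $S_{j-1}$ for which (10) holds with $S_{j-1}$ in place of $S$. Let $\mathcal K$ be the Markov kernel from $\hat\zeta_j$ to the answers of experiment $j$, given $j\in S$.

If $\mathcal K$ is fed with $\mathcal N(\zeta,p^{-2}I)$, the $\hat\zeta_{t,j}$ are independent $\mathcal N(\zeta,Np^{-2}I)$ variables. Their noise restores exactly the covariance subtracted for index $j$, so that index contributes just $Q_{t,j}\zeta$. Taking $\zeta=\zeta_j$ yields experiment $j-1$. Taking $\zeta=0$ yields experiment $j$ given $j\notin S$.

Applying $\mathcal K$ to (11) therefore shows that experiments $j-1$ and $j$ differ negligibly. Sum over $j$. □

### 2.5 Construction of the sampler

Let $N=\lceil n^{2K+3}\rceil$, $h=L^2/N$ and $\sigma_0^2=1-1/L$. The full-data chain to be simulated is

$$
\vartheta_{t+1}=\vartheta_t+h\big(b-\vartheta_t+r(\vartheta_t)\big)+\sqrt{2h}\,\xi_t,\qquad\vartheta_0\sim\mathcal N(b,\sigma_0^2I). \tag{12}
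$$

Its whole path carries more information about $b$ than we can afford to acquire. We will therefore compute only its endpoint.

Write $\vartheta_t=o_t+\omega_t$, where $(o_t)$ is the stationary Gaussian autoregression with coefficient $1-h$ and marginal $\mathcal N(b,\sigma_0^2I)$. Then (12) is obtained by setting $\omega_0=0$ and

$$
\omega_{t+1}=(1-h)\omega_t+h\tilde r_t,\qquad\tilde r_t\sim\mathcal N\big(r(\vartheta_t),\sigma_1^2I\big), \tag{13}
$$

where $\sigma_1^2=[2h-\sigma_0^2(2h-h^2)]/h^2\ge2N/L^3$.

Generate $(o_t)$ from its final value $\tilde b=o_N\sim\mathcal N(b,\sigma_0^2I)$. With $u=b-\tilde b$ and $\alpha_t=1-(1-h)^{N-t}$, Gaussian conditioning gives $o_t=\tilde b+\alpha_tu+o'_t$. The process $(o'_t)$ is independent of $\tilde b$, has a known law, and satisfies $o'_N=0$. Hence

$$
\vartheta_t=\hat\vartheta_t+\alpha_tu,\qquad\hat\vartheta_t=\tilde b+o'_t+\omega_t. \tag{14}
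$$

The sampler knows $\hat\vartheta_t$ but not $u$. Since $\alpha_N=0$, it does know $\vartheta_N$.

To produce $\tilde r_t$, put $z_i=v_i^Tu$, $\hat z_{t,i}=v_i^T\hat\vartheta_t$ and $A=\nabla r(0)$. A Taylor expansion of (4) to a large constant order $k$ gives

$$
r(\hat\vartheta_t+\alpha_tu)=(I-\Pi)\hat\vartheta_t+\alpha_tAu+\eta\sum_iv_i\,c_{t,i}^T\zeta_i+O\big(n\max_i|z_i|^{k+1}\big). \tag{15}
$$

Here $\zeta_i=(\epsilon,\ \epsilon z_i,\ L^4z_i^2,\dots,L^4z_i^k)$ and

$$
c_{t,i}=\left(\frac{\phi_i'(\hat z_{t,i})-\phi_i'(0)}\epsilon,\ \ \alpha_t\frac{\phi_i''(\hat z_{t,i})-\phi_i''(0)}\epsilon,\ \ \Big(\frac{\alpha_t^j\,\phi_i^{(j+1)}(\hat z_{t,i})}{j!\,L^4}\Big)_{2\le j\le k}\right).
$$

We take $\epsilon=n^{-c}$, with $c>0$ chosen so that the small quantities of Lemma 2.2 remain small after division by $\epsilon^2$.

The sampler is summarized in Figure 1, where $C_0$ is a large constant. If an operation is undefined, it returns $0$.

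> **SubLangevin**
>
> 1. Read $\lceil\beta/L\rceil$ observations and compute $\theta_0,H_0,\lambda_0$.
> 2. Set $f=(1+C_0/L)\,\eta\lambda_0/(1+\eta\lambda_0)$. With weights of rate $f$, draw $\tilde b$ from $\mathcal N(b,\sigma_0^2I)$. ▷ *Main cost*
> 3. With two sets of weights of rate $p$, draw twice from $\mathcal N(b,L^2I)$. Subtract $\tilde b$ to get two observations of $u$.
> 4. From the first observation and new weights of rate $p$, draw from $\mathcal N(Au,2L^{-6}I)$.
> 5. Read a subsample $S$ of rate $p$. From the second observation, draw from $\mathcal N((\zeta_i)_{i\in S},L^{-6}I)$.
> 6. Draw $(o'_t)$. For $t=0,\dots,N-1$, form $\tilde r_t$ using (15), and update $\omega_t$ by (13). ▷ *No new reads*
> 7. Return $\theta_0+(\beta H_0)^{-1/2}(\tilde b+\omega_N)$.

Figure 1: The sampler of Theorem 1.1(i). The Gaussian draws in Steps 2–6 are approximate, and are specified in the proof of Proposition 3.2.

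## 3 Analysis

Section 3.1 shows that SubLangevin reproduces the endpoint of the full-data chain, which proves Theorem 1.1(i). Section 3.2 proves the matching lower bound on $T$.

### 3.1 Properties of the output

**Lemma 3.1.** *The chain (12) satisfies $\max_{t\le N}(|\vartheta_t|+|\hat\vartheta_t|)\le R/2$ w.o.p., and $\|\operatorname{Law}(\vartheta_N)-\pi\|_{\rm TV}=o(n^{-K})$.*

*Proof.* W.o.p. $u$, every $o_t$, and the accumulated Gaussian noise in every $\omega_t$ have norm at most $CL^2\sqrt d$. Also, $|r(\vartheta)|\le|\vartheta|/2$ on $|\vartheta|\le R$. Until the chain leaves that ball, (13) gives

$$
|\vartheta_t|\le CL^2\sqrt d+\tfrac12\max_{s<t}|\vartheta_s|.
$$

The first claim follows by induction. In particular, w.o.p. (12) coincides with the Langevin chain for $\pi^\circ$.

We now use [18, Theorem 1]. If a target satisfies a log-Sobolev inequality with constant $\alpha$, its log density has Hessian bounded by $M$, and $h\le\alpha/(4M^2)$, then the relative entropy after $N$ Langevin steps satisfies

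$$
\mathrm{KL}_N\le e^{-\alpha hN}\,\mathrm{KL}_0+8hdM^2/\alpha.
$$

By Lemma 2.2(d) and the Bakry–Émery criterion [2], this applies to $\pi^\circ$ with $\alpha=1/2$ and $M=C$. The log-Sobolev inequality also gives $\mathrm{KL}_0\le n^C$. Since $hN=L^2$ and $hd\le L^2n^{-2K-2}$, Pinsker's inequality completes the proof. □

**Proposition 3.2.** *On a good dataset, the output of SubLangevin is within total variation $o(n^{-K})$ of $\pi$, and $\mathbb ET\le(1+O(1/L))m^*$.*

*Proof.* We replace each approximate draw in turn by its ideal version, adding up the errors.

*Steps 2 and 3.* Apply Lemma 2.4 with $u_i=\eta\phi_i'(0)v_i/\sigma_0$. Since $f\asymp\eta$, the ratios $|u_i|/f$ are small. Also $f<1$, because $\lambda_0\le C$. By Lemma 2.2(a), the left side of (5) is at most

$$
\frac{1+(1+\eta\lambda_0)/L}{(1+C_0/L)\,\eta\lambda_0}\cdot\frac{\eta(\lambda_0+n^{-c})}{1-1/L},
$$

which is at most $1-1/L$ when $C_0$ is large. Multiplying (6) by $\sigma_0$ and adding $b_0$ yields $\tilde b$. Step 3 is identical, with $u_i=\eta\phi_i'(0)v_i/L$ and rate $p$. The left side of (5) is then $O(1/L)$.

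We may now treat these three draws as exactly Gaussian and independent. W.o.p. $\max_i|z_i|\le L\max_i|v_i|$, which is small. Condition on such a value of $u$.

*Step 4.* Apply Lemma 2.4 with rate $p$ and $u_i=L^3\eta\phi_i''(0)z_iv_i$. Its hypotheses hold because the $z_i$ are small. Define

$$
\hat A=I-\Pi+\eta\sum_iw_i\phi_i''(0)v_iv_i^T,\qquad M(z)=L^3\eta\sum_i\sqrt{s_i}\,\phi_i''(0)(v_i^Tz)\,v_ie_i^T,
$$

where $(e_i)$ is the standard basis of $\mathbb R^n$. Both are known once the observations with nonzero weights have been read. Adding $L^3(I-\Pi)u$ to (6) gives

$$
L^3\hat Au+\big(I-M(u)M(u)^T\big)_+^{1/2}\xi\ \simeq\ \mathcal N(L^3Au,I). \tag{16}
$$

We have $\eta|w_i|\le2L^7$ and $\eta\sqrt{s_i}\le L^6$, and each weight is nonzero with probability at most $2p$. The matrix Bernstein inequality and Lemma 2.2(a) show that w.o.p. $\|\hat A-A\|$ is small and $\|\sum_{i:s_i>0}v_iv_i^T\|\le C$. Hence $\|\hat A\|$ is small. By Lemma 2.5(c), so are the split norms of $M(u)$ and $\nabla M$.

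With $q$ as in the proof of Lemma 2.6, consider the known polynomial

$$
F(z)=L^3\hat Az+q\big(M(z)M(z)^T\big)\xi.
$$

By Lemma 2.5(a) and (b), $[F]_u$ is small w.o.p. If the degree of $q$ is large enough, $F(u)+\xi$ differs from the left side of (16) by at most $n^{-K-1}$ w.o.p. Use Lemma 2.6 to draw from $\mathcal N(F(u),I)$, add $\xi$, and divide by $L^3$. The resulting law is within $O(n^{-K-1})$ of $\mathcal N(Au,2L^{-6}I)$.

*Step 5.* Once $S$ has been read, $u\mapsto(\zeta_i)_{i\in S}$ is a known polynomial. Its $l$-th derivative at $u$ is a sum of at most $k$ tensors of the form in Lemma 2.5(c). For $l=1$, their coefficients are small. For $l\ge2$, the coefficients are $O(L^4)$ and the factor $\max_i|v_i|^{l-1}$ is small. Together with Lemma 2.2(c), this shows that Lemma 2.6 applies w.o.p.

*Step 6.* Choose $k$ so that the remainder in (15) is at most $n^{-K-1}$. Dropping it changes the law of $(\tilde r_t)_{t<N}$ by a relative entropy of at most

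$$
\frac{Nn^{-2K-2}}{2\sigma_1^2}\le L^3n^{-2K-2}.
$$

By Lemma 3.1, we may also set $c_{t,i}=0$ whenever $|\hat\vartheta_t|>R$. The total variation cost of these two changes is $o(n^{-K})$.

The first term of (15) is known. For the second, split the output of Step 4 into $N$ independent observations of $Au$, each with variance $2NL^{-6}$.

For the third, apply Lemma 2.7 with $Q_{t,i}=L^2\eta\,v_ic_{t,i}^T$, conditionally on the other sources of randomness. We have

$$
|c_{t,i}|^2\le C\epsilon^{-2}(1\wedge|v_i^T\hat\vartheta_t|)+CL^{-8}.
$$

By Lemma 2.2(a) and (c), w.o.p., and simultaneously for all histories,

$$
p^{-2}\Big\|\sum_{S\cup\{j\}}Q_{t,i}Q_{t,i}^T\Big\|=L^6\Big\|\sum_{S\cup\{j\}}|c_{t,i}|^2v_iv_i^T\Big\|\le n^{-c}+CL^{-2}\le1.
$$

Thus (10) holds. Dividing the answers by $L^2$ gives the third term of (15), with independent Gaussian noise of variance $NL^{-4}$.

The combined variance $2N\alpha_t^2L^{-6}+NL^{-4}$ is less than $\sigma_1^2$. Adding independent Gaussian noise to make up the difference produces $\tilde r_t$. By (14) and Lemma 3.1, the output is within $o(n^{-K})$ of $\pi$.

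Finally, Step 2 reads at most $(1+1/L)fn=(1+O(1/L))m^*$ observations on average. The other steps read $O(\beta/L)=O(m^*/L)$. □

Datasets that are not good have negligible probability, and $T\le n$. Proposition 3.2 therefore proves Theorem 1.1(i).

### 3.2 On the number $T$ of observations read

The lower bound starts from a correlation inequality. It is the argument behind the sequential Cramér–Rao bound and the decision-tree inequality of [14].

**Lemma 3.3.** *Let $Z=\sum_ig(x_i)$ have mean zero and variance one. For every sampler and every bounded function $\psi$,*

$$
\big(\mathbb E[\psi(\tilde\theta)Z]\big)^2\le\mathbb E[\psi(\tilde\theta)^2]\ \mathbb ET/n.
$$

*Proof.* Conditionally on the sampler's randomness and on what it has read, the unread observations remain independent with law $P$. We may thus replace $Z$ by the sum over the observations read. That sum is a stopped martingale with second moment $\mathbb ET/n$. Apply the Cauchy–Schwarz inequality. □

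It remains to compute the correlation between a posterior draw and the score, without using a Gaussian approximation. In this subsection, the coordinates of Section 2.1 are defined with $(\theta_0,H_0)=(\theta^*,H)$. In particular, $\chi$ does not depend on the data.

Let $e$ be a unit top eigenvector of $H^{-1/2}JH^{-1/2}$. Put $g_i=\eta\phi_i'(0)\,e^Tv_i$ and $G=\sum_ig_i$, so that $\mathbb EG=0$ and $\operatorname{Var}G=\eta\lambda$. Write $\langle\cdot\rangle$ for expectation under $\pi^\circ$, and let $\mu=\langle e^T\vartheta\rangle$.

**Lemma 3.4.** *We have $\mathbb E\operatorname{Var}_{\pi^\circ}(e^T\vartheta)=1+o(1)$ and $\operatorname{Var}(\mu-G)=o(\eta)$.*

*Proof.* Consider first a good dataset. By Lemma 2.2(d), $\pi^\circ$ satisfies a Poincaré inequality with constant $2$. Integration by parts gives

$$
\operatorname{Cov}_{\pi^\circ}(e^T\vartheta,\psi)=\langle e^T\nabla\psi\rangle+\operatorname{Cov}_{\pi^\circ}\big(e^T(r-\nabla\chi),\psi\big).
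$$

The derivative of $r-\nabla\chi$ is small on $|\vartheta|\le R/2$ and bounded everywhere. The Poincaré inequality then yields

$$
\big|\operatorname{Cov}_{\pi^\circ}(e^T\vartheta,\psi)-\langle e^T\nabla\psi\rangle\big|\le n^{-c}\langle|\nabla\psi|^2\rangle^{1/2}. \tag{17}
$$

Taking $\psi=e^T\vartheta$ gives $\operatorname{Var}_{\pi^\circ}(e^T\vartheta)=1+O(n^{-c})$.

Let $\mu_{-i}$ be the value of $\mu$ when the $i$-th likelihood term is deleted. Put

$$
W_i=\frac{e^{-\eta\phi_i(v_i^T\vartheta)}}{\langle e^{-\eta\phi_i(v_i^T\vartheta)}\rangle}.
$$

Then $\mu-\mu_{-i}=-\operatorname{Cov}_{\pi^\circ}(e^T\vartheta,W_i)$ and $\nabla W_i=-\eta\phi_i'(v_i^T\vartheta)W_iv_i$. The Poincaré inequality gives $\operatorname{Var}_{\pi^\circ}W_i\le C|v_i|^2\langle W_i^2\rangle$, so this variance is small.

For a unit vector $(t_i)\in\mathbb R^n$, the function $\psi=\sum_it_iW_i$ satisfies $\langle|\nabla\psi|^2\rangle\le C\eta$, by Lemma 2.2(a). Taking the supremum over $(t_i)$ in (17), we obtain

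$$
\sum_i\Big(\mu-\mu_{-i}-\eta\,e^Tv_i\,\langle\phi_i'(v_i^T\vartheta)W_i\rangle\Big)^2\le n^{-c}\eta.
$$

Moreover,

$$
\big|\langle\phi_i'(v_i^T\vartheta)W_i\rangle-\phi_i'(0)\big|^2\le n^{-c}+C\langle1\wedge|v_i^T\vartheta|\rangle.
$$

Combining these bounds with Lemma 2.2(a), (b) and (d) gives

$$
\sum_i(\mu-\mu_{-i}-g_i)^2\le n^{-c}\eta. \tag{18}
$$

For an arbitrary dataset, the prior makes $\pi^\circ$ and its leave-one-out versions $(c/n)$-strongly log-concave. The gradients of their log densities at $0$ are at most $n^C(1+\max_i|a_i|)$. The posterior variance and the left side of (18) thus have second moments at most $n^C$. Datasets that are not good contribute negligibly to their expectations, and the first claim follows.

For the second, the Efron–Stein inequality [5, Section 3.1] states that $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$ whenever $X_i$ does not depend on $x_i$. Apply it to $X=\mu-G$ and $X_i=\mu_{-i}-\sum_{j\ne i}g_j$, and use (18). □

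*Proof of Theorem 1.1(ii).* Increasing $\delta$ if necessary, assume that it bounds the error with respect to $\pi^\circ$, is positive, and is still $o(\eta^3)$.

Draw $\vartheta$ from $\pi^\circ$ given $\mathcal X$. Put $\Psi=e^T\vartheta-\mathbb E\mu$ and $Z=G/\sqrt{\eta\lambda}$. By Lemma 3.4,

$$
\mathbb E[\Psi Z]=(1+o(1))\sqrt{\eta\lambda},\qquad\mathbb E\Psi^2=1+\eta\lambda+o(1).
$$

Let $\psi$ be $\Psi$ clipped to $[-M,M]$, where $M=\delta^{-1/3}$, regarded as a function of $\theta$. By (A1)–(A3), $\mathbb EZ^4\le C$. Hölder's and Chebyshev's inequalities show that clipping changes $\mathbb E[\Psi Z]$ by at most $C/\sqrt M$.

Replacing the exact draw by the sampler's output changes $\mathbb E[\psi Z]$ by at most $2M\sqrt\delta$, and $\mathbb E\psi^2$ by at most $M^2\delta$. Hence

$$
\mathbb E[\psi(\tilde\theta)Z]\ge(1-o(1))\sqrt{\eta\lambda}-C\delta^{1/6},\qquad\mathbb E\psi(\tilde\theta)^2\le1+\eta\lambda+o(1).
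$$

Since $\delta^{1/6}=o(\sqrt\eta)$, Lemma 3.3 gives

$$
\mathbb ET\ge(1-o(1))\frac{n\eta\lambda}{1+\eta\lambda}=(1-o(1))\,m^*.\qquad\square
$$

The same proofs cover any fixed number $k$ of independent posterior draws, with $\lambda$ replaced by $k\lambda$ in (2). For the upper bound, draw from $\mathcal N(b,\sigma_0^2I/k)$ in Step 2, split the result, and run Steps 3–7 independently $k$ times. For the lower bound, sum $\Psi$ over the $k$ draws.

## 4 Examples

Throughout this section, $\beta=n$ and $a\sim\mathcal N(0,I_d)$.

### 4.1 Logistic and robust regression

For logistic regression, $y=\pm1$ and $\phi(y,s)=-\log(1+e^{-ys})$. If the model is well specified, $|\theta^*|$ is bounded and $d\le n^{1-\gamma}$, then (A1)–(A4) hold and $J=H$. Reading $(1/2+o(1))n$ observations is therefore necessary and sufficient.

For robust regression, take $\phi(y,s)=-\log\cosh(y-s)$. Let $y=a^T\theta^*+\varepsilon$, where $\varepsilon$ is independent of $a$ and has a fixed, symmetric, nondegenerate law. Then $J=(\mathbb E\tanh^2\varepsilon)I$ and $H=I-J$. Under the same conditions on $\theta^*$ and $d$,

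$$
m^*/n=\mathbb E\tanh^2\varepsilon.
$$

Gaussian noise of standard deviation $0.1$ requires about one percent of the data, whereas widely dispersed noise requires nearly all of it. This quantifies the observation in [3, Section 4.3] that subsampling benefits from tightly clustered data.

### 4.2 Dimension proportional to the sample size

The condition $d\le n^{1-\gamma}$ cannot be replaced by $d\le\alpha n$, however small $\alpha$ is.

**Proposition 4.1.** *Consider logistic regression with $\tau=d\ge\alpha n$, for a fixed $\alpha>0$. Draw $\theta^*$ from the prior $\mathcal N(0,I/d)$, and generate the data from the model. Every sampler that does not know $\theta^*$ has $\mathbb ET\ge(1-\delta-o(1))n$, where cost and error are also averaged over $\theta^*$.*

*Proof.* Fix $t>0$, and let $\Phi_t$ be the standard Gaussian measure of $[-t-1,-t]$. For a parameter $\theta$, put $\bar\theta=\theta/|\theta|$, with any fixed unit vector if $\theta=0$. Count the badly misclassified observations:

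$$
N_t(\theta)=\#\{i:\ y_ia_i^T\bar\theta\in[-t-1,-t]\}.
$$

Given $\theta^*$, the vector $ya$ has density $w\mapsto2/(1+e^{-w^T\theta^*})$ relative to $\mathcal N(0,I)$. Also, $|\theta^*|\to1$ in probability. Hence $N_t(\theta^*)/n\le2e^{-t}\Phi_t+o(1)$ with probability tending to one. An exact posterior draw has the same joint law with $\mathcal X$ as $\theta^*$ does. With probability at least $1-\delta-o(1)$, therefore,

$$
N_t(\tilde\theta)/n\le2e^{-t}\Phi_t+o(1). \tag{19}
$$

Next, condition on the covariates and on the sampler's randomness. The output then ranges over at most $2^n$ vectors, and this list is independent of $\theta^*$. For a fixed unit vector $e$, the density of $e^T\bar\theta^*$ gives

$$
\mathbb P(e^T\bar\theta^*>\rho)\le\sqrt d\,(1-\rho^2)^{(d-3)/2}.
$$

Choose $\rho<1$ such that $(1-\rho^2)^{\alpha/2}=1/4$, and put $\rho_0=(1+\rho)/2$. By a union bound, with probability tending to one the component of $\theta^*$ along $\tilde\theta$ is at most $\rho_0$.

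Finally, condition on $\theta^*$ and on everything the sampler has seen, and suppose that this last event holds. The $n-T$ unread observations are independent draws from the model. Under $\mathcal N(0,I)$, the part of $w$ orthogonal to $\tilde\theta$ contributes nonnegatively to $w^T\theta^*$ with probability at least $1/2$. Each unread observation is thus counted in $N_t(\tilde\theta)$ with probability at least $\frac12e^{-\rho_0(t+1)}\Phi_t$.

Hoeffding's inequality and (19) give, with probability at least $1-\delta-o(1)$,

$$
1-T/n\le4e^{1-(1-\rho_0)t}+o(1).
$$

Since $t$ is arbitrary, the claim follows. □

## 5 Conclusion

For the regression models considered here, the least number of observations needed for a posterior draw is given asymptotically by $1/m^*=1/n+1/(\lambda\beta)$. This identifies, over all algorithms, the kind of data-dependent constant that the heuristic of [3] anticipated for subsampled Metropolis-Hastings. It depends on a single eigenvalue of $H^{-1}J$. For the usual posterior it is unchanged up to $d=n^{1-\gamma}$, whereas at $d\asymp n$ no positive fraction of the data can be skipped in general.

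These results concern access to the data. The logarithmic factors and polynomial degrees in the sampler are large, and we make no claim that it is practical. Two questions remain open: whether $m^*$ can be attained with nearly linear running time, and where between $d=n^{1-\gamma}$ and $d\asymp n$ the saving disappears.

## References

[1] S. Ahn, A. Korattikara, and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. In *ICML*, 2012.

[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] R. Bardenet, A. Doucet, and C. Holmes. An adaptive subsampling approach for MCMC inference in large datasets. Conference version: Towards scaling up Markov chain Monte Carlo: an adaptive subsampling approach. In *ICML*, 2014.

[4] R. Bardenet, A. Doucet, and C. Holmes. On Markov chain Monte Carlo methods for tall data. *Journal of Machine Learning Research*, 18, 2017.

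[5] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

[7] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[8] R. Cornish, P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet. Scalable Metropolis-Hastings for exact Bayesian inference with large datasets. In *ICML*, 2019.

[9] J. A. Hartigan. Using subsample values as typical values. *Journal of the American Statistical Association*, 64:1303–1317, 1969.

[10] J. E. Johndrow, N. S. Pillai, and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.

[11] A. Katsevich. Tight bounds on the Laplace approximation accuracy in high dimensions. arXiv:2305.17604, 2023.

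[12] A. Korattikara, Y. Chen, and M. Welling. Austerity in MCMC land: Cutting the Metropolis-Hastings budget. In *ICML*, 2014.

[13] M. Lou, G. Bresler, and A. Pananjady. Computationally efficient reductions between some statistical models. Preprint, 2024.

[14] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing*, 37(3):827–844, 2007.

[15] OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.

[16] E. Prado, C. Nemeth, and C. Sherlock. Metropolis-Hastings with scalable subsampling. arXiv:2407.19602, 2024.

[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434, 2012.

[18] S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. In *NeurIPS*, 2019.

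[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[20] R. Zhang, A. F. Cooper, and C. De Sa. Asymptotically optimal exact minibatch Metropolis-Hastings. In *NeurIPS*, 2020.
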